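# Can the t-Product Vary Along a Manifold? Rigidity, Exceptional Geometries and Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A t-manifold is defined relative to one orthogonal transform, shared by all its points. We study submanifolds whose tangent spaces are t-modules for a transform that may change from point to point. Under a general position condition, the outcome depends on the intrinsic dimension $p$ and the codimension $q$. If $p,q\ge2$, the transform is forced to be constant, and this rigidity is stable. If $p=1$, the solutions are Lagrangian submanifolds or come from orthogonal coordinate systems. If $q=1<p$ and there are at least three channels, every irreducible solution is algebraic: it is the set on which a quadratic matrix polynomial has fixed spectrum. For $q\ge2$, maps with an unknown point-dependent transform can be learned at the minimax rate $n^{-2\beta/(2\beta+\max\{p,2\})}$, whose exponent does not depend on the number of channels.

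## 1 Introduction

The t-product turns tubes of length $c$ into scalars by multiplying them entrywise after a transform [2, 3]. The t-product geometry of [1] builds curved models over these scalars. Locally, a t-manifold is a product of $c$ ordinary manifolds, one for each frequency, so it can be tested, fitted and used for regression one frequency at a time.

That theory uses the same transform at every point. In applications, however, transforms are often learned [4, 5], sometimes separately for different groups of patches [6]. A successful local fit only indicates that each tangent space is a t-module for some transform. This raises two questions.

**(Q1)** *If every tangent space of a manifold is a t-module for its own transform, must a single transform work everywhere?*

**(Q2)** *What does an unknown, point-dependent transform cost in sample complexity?*

Let $p$ be the intrinsic dimension and $q$ the codimension, both counted over the t-scalars. The table summarizes our answers for tangent spaces in general position. Effective dimension $s$ means minimax risk of order $n^{-2\beta/(2\beta+s)}$. Without any t-structure, $s$ would be $pc$.

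| Regime | Manifolds with a moving transform | Effective dimension |
|---|---|---|
| $p\ge2,\ q\ge2$ | none | $p$ |
| $p=1,\ q\ge2$ | parallel orthogonal coordinate systems | $2$ |
| $p=1,\ q=1$ | Lagrangian submanifolds | $c$ |
| $p\ge2,\ q=1$ | isospectral quadrics, if irreducible and $c\ge3$ | between $p$ and $p+c-1$ |

Sections 2 and 3 address **Q1** and **Q2**, and Section 4 gives examples. Related work and all proofs are in the appendix.

## 2 Differential Geometry with a Moving Transform

### 2.1 Preliminaries on t-Modules

Throughout, $c\ge2$ and $d=p+q$ with $p,q\ge1$. We identify $\mathbb K_c^d$ with $\mathbb R^{d\times c}$ and write $u\otimes m=um^\top$. If $M\in O(c)$ has rows $m_1,\dots,m_c$, the $k$-th frequency slice of $x$ is $xm_k$. The free t-submodules of rank $p$ for $M$ are the spaces

$$\bigoplus_{k=1}^c E_k,\qquad E_k=U_k\otimes m_k,\qquad U_k\subset\mathbb R^d,\quad \dim U_k=p. \tag{1}$$

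An embedded t-manifold for $M$ is locally of the form $\{x: xm_k\in\mathcal M_k\text{ for all }k\}$, where the $\mathcal M_k$ are $p$-dimensional submanifolds of $\mathbb R^d$.

Let $\mathcal L_M$ be the space of t-linear maps $\mathbb R^{p\times c}\to\mathbb R^{q\times c}$, namely

$$T(x)=\sum_k (A_kxm_k)\otimes m_k,\qquad A_k\in\mathbb R^{q\times p}.$$

Put $\mathcal L=\bigcup_{M\in O(c)}\mathcal L_M$, which is a closed set. The graph of $T$ has the form (1), with $U_k$ the graph of the *block* $A_k$.

### 2.2 Pointwise t-Manifolds

**Definition 1 (Pointwise t-manifold).** An embedded $C^1$ submanifold $\mathcal M\subset\mathbb R^{d\times c}$ without boundary is a *pointwise t-manifold* of dimension $p$ if each tangent space has the form (1) for some $M(x)\in O(c)$. No continuity of $M(x)$ is assumed.

**Definition 2 (Regularity).** A space (1) is *regular* under the following conditions.

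- For $p,q\ge2$: $\dim(U_k\cap U_l)\le p-2$ whenever $k\ne l$.
- For $p=q=1$: the lines $U_k$ are distinct.
- For $p=1<q$: any two or three of the lines $U_k$ are linearly independent.
- For $q=1<p$: any two or three of the lines $U_k^\perp$ are linearly independent.

A manifold is regular if all its tangent spaces are, and $T\in\mathcal L$ is regular if its graph is.

Regularity is an open dense condition on $(U_1,\dots,U_c)$. It makes $M(x)$ unique up to the order and signs of its rows (Lemma 1).

### 2.3 Rigidity and Its Exceptions

**Theorem 1 (Rigidity).** *Let $p,q\ge2$.*

1. *Every connected regular pointwise t-manifold is a t-manifold for one constant transform. If it is compact, it is globally the product of its frequency slices.*
2. *For each regular $T_0\in\mathcal L$ there are $\eta,C>0$ such that every Lipschitz map $f$ on a ball $B\subset\mathbb R^{p\times c}$ with $\|Df-T_0\|_\infty\le\eta$ satisfies*

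$$\min_{M\in O(c)}\int_B\operatorname{dist}^2(Df,\mathcal L_M)\ \le\ C\int_B\min_{M\in O(c)}\operatorname{dist}^2(Df,\mathcal L_M). \tag{2}$$

For $p=1$ the transform can move, and the solutions are classical objects in a new guise.

**Theorem 2 (Pointwise t-curves).** *Let $p=1$.*

1. *For $d=2$, the pointwise t-manifolds are exactly the Lagrangian submanifolds for the form $\sum_i dx_{1i}\wedge dx_{2i}$.*
2. *For $d\ge3$, every smooth regular pointwise t-manifold has local coordinates $s_1,\dots,s_c$ and functions $b_{kl}$ with*

$$\partial_kx=u_k\otimes m_k,\qquad \partial_lm_k=b_{kl}m_l,\qquad \partial_ku_l=b_{kl}u_k\qquad(k\ne l). \tag{3}$$

*Conversely, every embedding satisfying (3) with orthonormal $m_k$ is a pointwise t-manifold.*

System (3) says that, for generic $a\in\mathbb R^d$, the maps $s\mapsto x(s)^\top a$ are orthogonal curvilinear coordinate systems in $\mathbb R^c$ with parallel axes.

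In the remaining regime, a moving transform forces algebraic equations. Let $Q\in\mathbb R^{d\times d}$ and $S_0\in\mathbb R^{c\times c}$ be symmetric, let $L\in\mathbb R^{d\times c}$, and let $\lambda_1,\dots,\lambda_c$ be distinct reals. Define the *isospectral quadric*

$$\mathcal Q=\{x:\ \operatorname{spec}S(x)=\{\lambda_1,\dots,\lambda_c\}\},\qquad S(x)=x^\top Qx+L^\top x+x^\top L+S_0. \tag{4}$$

Call a point of a smooth regular pointwise t-manifold *reducible* if, for some nonempty proper set $I$ of frequencies, $\operatorname{span}\{m_k:k\in I\}$ has zero derivative along $\bigoplus_{k\in I}E_k$ at that point. Otherwise call it *irreducible*.

**Theorem 3 (Pointwise t-hypersurfaces).** *Let $p\ge2$, $q=1$ and $c\ge3$. Near an irreducible point, a smooth regular pointwise t-manifold coincides with an isospectral quadric, and the $m_k(x)$ are the eigenvectors of $S(x)$.*

*Conversely, let $m_k(x)$ be orthonormal eigenvectors of $S(x)$. The part of $\mathcal Q$ on which any three of the vectors $(Qx+L)m_k$ are independent is a regular pointwise t-manifold, and all its points are irreducible.*

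Thus t-hypersurfaces with a constant transform depend on arbitrary functions, while irreducible ones depend on finitely many numbers.

## 3 Learning Theory with a Moving Transform

We now learn a pointwise t-manifold presented as a graph. Let $B_R$ be the ball of radius $R$ about the origin in $\mathbb R^{p\times c}$.

**Assumption 1.** Fix $\beta\ge2$. Let $\mathcal K$ be a compact set of regular elements of $\mathcal L$ that contains a neighborhood in $\mathcal L$ of some $T_0$, and fix $H\ge\|T_0\|_{C^\beta(B_2)}+1$. The target belongs to

$$\mathcal F=\{f:B_2\to\mathbb R^{q\times c}\ :\ \|f\|_{C^\beta}\le H,\ \ Df(x)\in\mathcal K\text{ for all }x\}.$$

We observe $n$ independent pairs $(x_i,f(x_i)+\varepsilon_i)$, where $x_i$ is uniform on $B_1$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2I)$ is independent of $x_i$, with $\sigma>0$.

Write $\mathcal R_n=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2_{L^2(B_1)}$ and $\psi_n(s)=n^{-2\beta/(2\beta+s)}$.

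**Theorem 4 (Minimax rates).** *Under Assumption 1, with constants independent of $n$:*

1. *If $q\ge2$, then $\mathcal R_n\asymp\psi_n(\max\{p,2\})$.*
2. *If $p=q=1$, then $\mathcal R_n\asymp\psi_n(c)$.*
3. *If $q=1<p$, then $\psi_n(p)\lesssim\mathcal R_n\lesssim\psi_n(p+c-1)$.*

The main case is $p=1<q$. There the unknown transform can depend on all $c$ variables, yet the rate is that of bivariate regression. Passing from one t-scalar output to two lowers the effective dimension from $c$ to $2$.

## 4 Modeling Implications and Examples

For $p,q\ge2$, inequality (2) shows that choosing the transform pointwise improves the tangent fit on a regular patch by at most a constant factor. In the other regimes it produces new models, including compact ones.

**Example 1 (A torus with a moving transform).** Let $\gamma_k(s_k)$ be unit-speed unit circles in mutually orthogonal planes of $\mathbb R^{2c}$. Let $\zeta\in\mathbb R^c$ have entries $\zeta_k=1+\epsilon\cos2s_k$. The primitive $\Omega=\sum_k\int\zeta_k\,d\gamma_k$ is periodic. Put

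$$x(s)=\sum_k\gamma_k\otimes e_k-\frac{2\,\Omega\otimes\zeta}{|\zeta|^2}.$$

Differentiation gives

$$\partial_kx=\Big(\gamma_k'-\frac{2\zeta_k'\Omega}{|\zeta|^2}\Big)\otimes\Big(e_k-\frac{2\zeta_k\zeta}{|\zeta|^2}\Big).$$

For $\epsilon=0$ this is a regular embedded t-manifold. For small $\epsilon\ne0$ it remains regular and embedded, and its transform is a nonconstant Householder reflection.

**Example 2 (Fixed singular values).** Let $d\ge c\ge3$. The matrices with prescribed distinct positive singular values form a compact isospectral quadric, with $S(x)=x^\top x$. The transform at $x$ is its right singular basis, which is the principal-component choice used in [4].

**Remark 1 (The hypotheses are needed).**

- *Regularity.* Take the product of Example 1 with $\mathbb K_c^{p-1}$. The transform moves, and $\dim(U_k\cap U_l)=p-1$.
- *Orthogonality.* Take maps $\gamma_k:\mathbb R^p\to\mathbb R^d$ and $n_k:\mathbb R^p\to\mathbb R^c$ with the $n_k$ independent, and define $x(s)$ by $x\,n_k(s_k)=\gamma_k(s_k)$. Then $dx\,n_k$ involves only $ds_k$. Hence Theorem 1 fails for general invertible transforms.
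- *Three channels.* For $c=2$, take any regular curve $\gamma$ of positive definite $2\times2$ matrices with constant trace. The set $\{x:x^\top x\in\gamma\}$ is a pointwise t-hypersurface, with frame given by $m_k^\top\gamma'm_k=0$. It is irreducible where $\gamma$ has nonzero curvature, but it need not be algebraic.

## 5 Concluding Remarks

For regular manifolds with $p,q\ge2$, the global transform assumed in [1] follows from a condition on individual tangent spaces. Curves and hypersurfaces are the exceptions.

Two points remain open for hypersurfaces. We do not classify the reducible or two-channel ones, and Theorem 4(3) leaves a gap. Our estimators are information-theoretic, and we make no claim about their running time.

# Appendix

Section A contains preliminaries and related work. Section B proves rigidity, Section C treats curves and hypersurfaces, and Section D proves the learning rates.

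## A Preliminaries and Related Work

### A.1 Recovering the Transform from a Tangent Space

**Lemma 1 (Local frame).** *Suppose the $U_k$ in (1) are distinct. For this space and all nearby spaces of the form (1), the frame is unique up to order and signs. It can be chosen as the restriction of a smooth function on a neighborhood in the Grassmannian.*

*Proof.* The orthogonal projection onto (1) is $\sum_kP_k\otimes m_km_k^\top$, where $P_k$ projects onto $U_k$. Choose a symmetric $G$ for which the numbers $\operatorname{tr}(GP_k)$ are distinct. Contracting the first factor against $G$ gives $\sum_k\operatorname{tr}(GP_k)\,m_km_k^\top$. This symmetric matrix depends smoothly on the subspace and has simple spectrum, and the $m_k$ are its eigenvectors. ∎

Consequently, frames and blocks are locally Lipschitz functions of a regular $T\in\mathcal L$, uniformly on compact sets. On a regular $C^2$ pointwise t-manifold they are $C^1$.

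We also need a first-order expansion. Let $T'\in\mathcal L_{M'}$ have blocks $A_j'$ with $|A'_j-A_j|\le\eta$, where the $A_j$ and $\eta$ are bounded. Put $\gamma=|M'-M|$ and let $\Gamma$ be the skew part of $M'M^\top$. Orthogonality gives $M'M^\top=I+\Gamma+O(\gamma^2)$. Hence, for $k\ne l$ and $|u|=1$,

$$T'(u\otimes m_l)\,m_k=\sum_j(m_j'\cdot m_l)(m'_j\cdot m_k)A_j'u=\Gamma_{kl}(A_k-A_l)u+O(\gamma^2+\gamma\eta). \tag{5}$$

### A.2 Related Work

**Transform-Based Tensor Models.** The notion of a t-manifold is due to [1], which also proves regression bounds for a known constant transform. The works [4, 5, 6] learn transforms for linear low-rank models. To our knowledge, the compatibility of local transforms along a manifold has not been studied.

**Geometric Rigidity.** Inequality (2) is modeled on the Friesecke–James–Müller estimate for rotations [7]. Its proof follows the standard derivation of Korn's inequality from that of Nečas. Here the set $\mathcal L$ contains many rank-one lines, and only the frame is rigid.

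**Orthogonal Coordinates and Quadrics.** Theorem 2 identifies our objects with known ones. Its first part is the usual normal form of a Lagrangian plane. System (3) is the Lamé–Darboux system with its Combescure transforms [9, 10], and closely related integrability arguments appear for Jacobians with prescribed eigenvectors [11].

The equation $\det(S(x)-\lambda I)=0$ expresses tangency to a member of a pencil of quadrics. The converse part of Theorem 3 is therefore a relative of Chasles's theorem on confocal quadrics. The closest analogue we know for the direct part is Berger's theorem that, in dimension at least three, only quadric billiards have caustics [12].

**Nonparametric Estimation.** Classically, analytic orthogonal coordinate systems depend on functions of two variables [9]. Such maps have also been studied for identifiability in nonlinear independent component analysis [13]. The classical count gives no risk bound at finite smoothness. We obtain one by showing that the *difference* of two nearby solutions is close to a pairwise interaction model, in the sense of [14], in coordinates adapted to one of them.

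## B Theoretical Analysis for Rigidity

*Why can the transform not move when $p,q\ge2$?*

### B.1 Proof Strategy

By (5), a small rotation of the frame creates off-diagonal derivatives $\Gamma_{kl}(A_k-A_l)$. When these matrices have rank at least two, equality of mixed partials controls every derivative of $\Gamma$. We then use Nečas's inequality [8, Ch. I, §2]: on the unit ball, every $h\in L^2$ of mean zero satisfies $\|h\|_{L^2}\le C\|\nabla h\|_{H^{-1}}$.

### B.2 Final Proof of Theorem 1

We prove part 2 first. By scaling, $B$ is the unit ball.

**Step 1: Choosing a constant frame.** Let $T(x)\in\mathcal L$ be a measurable nearest point to $Df(x)$, and put $e=\|Df-T\|_{L^2}$. We have $|T-T_0|\le2\eta$. By Lemma 1, the frame $M'(x)$ and the blocks of $T(x)$ are within $C\eta$ of those of $T_0$.

Choose $M\in O(c)$ minimizing $\delta=\|M'-M\|_{L^2}$. Comparison with the frame of $T_0$ gives $|M'-M|\le C\eta$. The first-order condition for the minimum says that the skew part $\Gamma$ of $M'M^\top$ has mean zero. For small $\eta$ we also have $\delta\le2\|\Gamma\|_{L^2}$.

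Let $A_k$ be the blocks of $T_0$ and put $f_k=fm_k$. By (5),

$$\partial_{u\otimes m_l}f_k=\Gamma_{kl}(A_k-A_l)u+R_{kl}u\quad(k\ne l),\qquad \|R\|_{L^2}\le C(e+\eta\delta).$$

**Step 2: Differentiating the rotation.** Fix $j,l\ne k$, allowing $j=l$, and a standard basis vector $u\in\mathbb R^p$. Regularity means $\operatorname{rank}(A_k-A_l)\ge2$. So there are $v\in\mathbb R^p$ and $\phi\in\mathbb R^q$, depending only on $T_0$ and these choices, with

$$\phi\cdot(A_k-A_l)v=1,\qquad \phi\cdot(A_k-A_j)u=0.$$

Equality of the distributional mixed partials of $\phi\cdot f_k$ gives

$$\partial_{u\otimes m_j}\Gamma_{kl}=\partial_{v\otimes m_l}(\phi\cdot R_{kj}u)-\partial_{u\otimes m_j}(\phi\cdot R_{kl}v).$$

This covers every $j\ne k$. Since $\Gamma_{kl}=-\Gamma_{lk}$, exchanging $k$ and $l$ covers $j=k$. Therefore $\|\nabla\Gamma\|_{H^{-1}}\le C\|R\|_{L^2}$, and Nečas's inequality yields $\delta\le C(e+\eta\delta)$.

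For small $\eta$ we get $\delta\le Ce$. Since $\operatorname{dist}(Df,\mathcal L_M)\le|Df-T|+C|M'-M|$, inequality (2) follows.

**Step 3: Exact rigidity.** At a point of $\mathcal M$, choose linear coordinates on $\mathbb R^d$ in which every $U_k$ is a graph over $\mathbb R^p$. Nearby, $\mathcal M$ is the graph of a $C^1$ map with $Df\in\mathcal L$. On a small ball, (2) gives $Df\in\mathcal L_M$ for a constant $M$. Then $f(x)m_k$ depends only on $xm_k$, so $\mathcal M$ is locally a product. By uniqueness in Lemma 1 and connectedness, the same frame works everywhere.

**Step 4: The compact case.** Fix $k$ and write $x=(a,b)$, where $a$ is the $k$-th slice and $b$ collects the others. By compactness and the local product structure, there is $\rho>0$ such that $(a,b')\in\mathcal M$ whenever $(a,b),(a',b')\in\mathcal M$ are at distance less than $\rho$.

Join any two points of $\mathcal M$ by a chain $(a_i,b_i)\in\mathcal M$ with steps shorter than $\rho/2$. Induction on $j-i$, applied to the points $(a_i,b_{j-1})$ and $(a_{i+1},b_j)$, shows that $(a_i,b_j)\in\mathcal M$ for all $i\le j$. So $\mathcal M$ is closed under exchanging any one slice between two of its points. It is therefore the product of its slices. ∎

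## C Theoretical Analysis for t-Curves and t-Hypersurfaces

*Which motions survive when the differences $A_k-A_l$ have rank one?*

### C.1 Structure Equations

On a regular pointwise t-manifold, define the 1-forms

$$\xi_k=dx\,m_k,\qquad \omega_{kl}=m_l\cdot dm_k=-\omega_{lk}.$$

The form $\xi_k$ sends $u\otimes m_k$ to $u$ and vanishes on $E_l$ for $l\ne k$. Differentiating gives

$$d\xi_k=\sum_i\omega_{ki}\wedge\xi_i,\qquad d\omega_{kl}=\sum_i\omega_{ki}\wedge\omega_{il}. \tag{6}$$

Let $X=u\otimes m_j$ and $Y=v\otimes m_l$ be tangent fields with $j,l\ne k$. Since $d\xi_k(X,Y)=-\xi_k([X,Y])$, the first equation gives

$$\omega_{kl}(X)\,v-\omega_{kj}(Y)\,u=-\xi_k([X,Y])\in U_k. \tag{7}$$

This identity requires only that the manifold be $C^2$.

### C.2 Proof of Theorem 2

For $d=2$, identify $\mathbb R^{2\times c}$ with $\mathbb C^c$. The spaces (1) are the spaces $\bigoplus_ke^{i\theta_k}\mathbb Rm_k$, and these are Lagrangian.

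Conversely, a Lagrangian plane is $(A+iB)\mathbb R^c$ with $A+iB$ unitary. The polynomial $\det(A+tB)$ is nonzero at $t=i$, hence also at some real $t$. After multiplication by a unit complex number, the plane is therefore the graph of a real matrix. This matrix is symmetric because the plane is Lagrangian, and the spectral theorem gives (1).

For $d\ge3$, take distinct $j,k,l$ in (7). Independence of $U_j,U_k,U_l$ forces $\omega_{kl}|_{E_j}=0$ and $\xi_k([X,Y])=0$. So each distribution $\bigoplus_{l\ne k}E_l$ is integrable. Its local first integral $s_k$ gives the $k$-th coordinate, and then $\partial_kx=u_k\otimes m_k$ and $\partial_lm_k=b_{kl}m_l$. The $m_l$-component of $\partial_k\partial_lx=\partial_l\partial_kx$ is the last equation of (3). The converse is immediate. ∎

### C.3 Geometric Lemmas for t-Hypersurfaces

Let $p\ge2$, $q=1$ and $c\ge3$. Choose smooth normals $\nu_k$ to $U_k$, and write $D^j_u$ for the derivative along $u\otimes m_j$.

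**Lemma 2 (Coupling coefficients).** *There are smooth functions $a_{kl}$, $k\ne l$, such that, with $\alpha_{kl}=a_{kl}\nu_k$,*

$$\omega_{kl}=\alpha_{kl}\cdot\xi_l-\alpha_{lk}\cdot\xi_k. \tag{8}$$

*For distinct $j,k,l$ they satisfy*

$$(D_u^j\nu_k)\cdot v=-a_{jk}(\nu_k\cdot u)(\nu_j\cdot v)\qquad(u\in U_j,\ v\in U_k), \tag{9}$$

$$(D^j_u\alpha_{kl})\cdot v=(a_{kj}-a_{kl})\,a_{jl}\,(\nu_k\cdot u)(\nu_j\cdot v)\qquad(u\in U_j,\ v\in U_l), \tag{10}$$

$$(D^l_u\alpha_{kl})\cdot v=(D^l_v\alpha_{kl})\cdot u\qquad(u,v\in U_l). \tag{11}$$

*Proof.* Pair (7) with $\nu_k$ and choose $v$ with $\nu_k\cdot v\ne0$. This shows that $\omega_{kl}|_{E_j}$ is a multiple of $\nu_k|_{U_j}$ for $j\ne k$. By skew-symmetry, it is a multiple of $\nu_l|_{U_j}$ for $j\ne l$. For $j\ne k,l$ these two functionals are independent, so $\omega_{kl}|_{E_j}=0$. This proves (8).

Now let $X=u\otimes m_j$ and $Y=v\otimes m_l$. Equations (6) and (8) give

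$$d\xi_l(X,Y)=(\alpha_{jl}\cdot v)\,u,\qquad d\xi_k(X,Y)=0,\qquad d\omega_{kl}(X,Y)=(\alpha_{kj}\cdot u)(\alpha_{jl}\cdot v).$$

Evaluating $d(\nu_l\cdot\xi_l)=0$ on $(X,Y)$ and renaming $l$ as $k$ gives (9). The exterior derivative of the right side of (8), evaluated on $(X,Y)$, is

$$(D_u^j\alpha_{kl})\cdot v+(\alpha_{kl}\cdot u)(\alpha_{jl}\cdot v).$$

Equating this with $d\omega_{kl}(X,Y)$ gives (10).

Finally, on $E_l\times E_l$ the forms $d\omega_{kl}$ and $d\xi_l$ vanish, while $d\xi_k$ takes values in $U_l\perp\alpha_{lk}$. Differentiating (8) there gives (11). ∎

**Lemma 3 (Conserved spectrum).** *Near an irreducible point, the normals can be rescaled so that $a_{kl}=1/(\lambda_k-\lambda_l)$ for distinct constants $\lambda_k$.*

*Proof.* By regularity, we can choose $v\in U_k\cap U_l$ with $\nu_j\cdot v\ne0$, and $u\in U_j$ with $\nu_k\cdot u\ne0$. For this $v$ we have $(D^j_u\alpha_{kl})\cdot v=a_{kl}(D^j_u\nu_k)\cdot v$. Comparing (9) and (10) gives

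$$a_{jk}a_{kl}=(a_{kl}-a_{kj})\,a_{jl}. \tag{12}$$

Draw an arrow $k\to l$ when $a_{kl}\ne0$. By (8), irreducibility says that this directed graph is strongly connected. By (12), arrows $j\to k\to l$ between distinct vertices imply $j\to l$. Hence every $a_{kl}$ is nonzero at the given point, and also nearby.

Let $z_k\in\mathbb R^c$ have entries $z_{kl}=1/a_{kl}$ and $z_{kk}=0$. Dividing (12) by $a_{kl}a_{jl}$ shows that

$$a_{kj}z_k+a_{jk}z_j=(1,\dots,1),$$

where the entries $j$ and $k$ hold trivially. So every $z_k$ lies in the span of $z_1$ and $(1,\dots,1)$. It follows that $z_{kl}=\mu_k(\lambda_k-\lambda_l)$ for smooth nonzero $\mu_k$ and smooth distinct $\lambda_k$. We normalize $\lambda_1=0$ and $\lambda_2=1$, and rescale the normals so that $\mu_k=1$.

It remains to show that the $\lambda_k$ are constant. We claim that

$$D^i_u\alpha_{kl}=0\qquad\text{for } i\ne k,\ u\in U_i\cap U_k. \tag{13}$$

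By (9), this derivative is parallel to $\nu_k$. It therefore suffices to show that it is orthogonal to $U_l$. For $i\ne l$ this follows from (10). For $i=l$ and $v\in U_l$, equations (11) and (9) give

$$(D^l_u\alpha_{kl})\cdot v=a_{kl}(D^l_v\nu_k)\cdot u=-a_{kl}a_{lk}(\nu_k\cdot v)(\nu_l\cdot u)=0.$$

Now fix $t\ge3$, and let $\{j,k,l\}=\{1,2,t\}$. The ratio of the parallel vectors $\alpha_{kj}$ and $\alpha_{kl}$ is $(\lambda_k-\lambda_l)/(\lambda_k-\lambda_j)$, a nonconstant Möbius function of $\lambda_t$. By (13), $d\lambda_t$ vanishes on $(U_i\cap U_k)\otimes m_i$ for every $i$ and every $k\in\{1,2,t\}\setminus\{i\}$.

For each $i$ there are at least two such $k$. The corresponding hyperplanes of $U_i$ are distinct by regularity, so they span $U_i$. Thus $d\lambda_t=0$. ∎

### C.4 Final Proof of Theorem 3

**Step 1: An exact matrix form.** With the normalization of Lemma 3, put

$$N=\sum_k\nu_k\otimes m_k,\qquad S=\sum_k\lambda_km_km_k^\top.$$

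By (8),

$$m_l^\top dS\,m_k=(\lambda_k-\lambda_l)\,\omega_{kl}=\nu_k\cdot\xi_l+\nu_l\cdot\xi_k. \tag{14}$$

This also holds for $k=l$, where all terms vanish. Hence $dS=N^\top dx+dx^\top N$. For any constant $m\in\mathbb R^c$, differentiating $m^\top dS\,m$ gives

$$\sum_{a=1}^d(dN\,m)_a\wedge(dx\,m)_a=0. \tag{15}$$

**Step 2: The normal matrix is affine.** Work at one point, and suppose that $m$ has at least two nonzero components in the frame. Then $dx\,m$ maps the tangent space onto $\mathbb R^d$, so its $d$ components are independent 1-forms. By Cartan's lemma, (15) implies $dN\,m=Q_m\,dx\,m$ for some symmetric matrix $Q_m$.

Given $j\ne k$, choose $l\ne j,k$, which is possible since $c\ge3$. Taking $m=m_k\pm m_l$ shows that $dN\,m_k$ vanishes on $E_j$. Next take $m=\sum_km_k$, put $Q=Q_m$, and restrict to each $E_k$. This gives $dN\,m_k=Q\xi_k$ for every $k$, that is, $dN=Q\,dx$.

This equation determines $Q$ uniquely, so $Q$ is smooth and $dQ\wedge dx=0$. Evaluate the last identity on $(u\otimes m_j,v\otimes m_k)$ with $k\ne j$, and multiply by $m_k$. The result is $(D^j_uQ)v=0$ for all $v\in U_k$. Two distinct $U_k$ span $\mathbb R^d$, so $Q$ is constant.

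**Step 3: Integration.** We obtain $N=Qx+L$ and then $S=S(x)$, so the manifold lies locally in the set (4).

In the ambient space, the $k$-th eigenvalue of $S(x)$ has differential $2\nu_k\cdot dx\,m_k$, where $\nu_k=(Qx+L)m_k$. These $c$ forms are independent when all $\nu_k\ne0$. At such points, $\mathcal Q$ is a manifold of dimension $pc$ with tangent space $\bigoplus_k\nu_k^\perp\otimes m_k$. The two manifolds therefore coincide locally.

**Step 4: The converse.** The tangent space computation in Step 3 shows that the stated part of $\mathcal Q$ is a regular pointwise t-manifold. Differentiating $S(x)$ along it gives (14). So $a_{kl}=1/(\lambda_k-\lambda_l)\ne0$, and every point is irreducible. ∎

## D Theoretical Analysis for Learning

*How many bits are needed to halve the uncertainty about a map in $\mathcal F$?*

### D.1 Proof Strategy

Let $\mathcal H(\epsilon)$ be the logarithm of the $\epsilon$-covering number of $\mathcal F$ in $L^\infty(B_1)$. We bound it by successive refinement and use two standard facts.

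- A bounded set in $C^\beta$ on an $s$-dimensional ball has sup-norm entropy $O(\epsilon^{-s/\beta})$ [15].
- For a uniformly bounded regression class with Gaussian noise, $\mathcal R_n\lesssim\inf_\epsilon\{\epsilon^2+(1+\mathcal H(\epsilon))/n\}$. This is the bound of [16], applied to each output coordinate.

Constants in this section depend only on the parameters in Assumption 1.

### D.2 A Local Refinement Lemma

**Lemma 4 (Halving the error).** *Put $s=2$ if $p=1<q$, and $s=p+c-1$ if $q=1$. There are $C_0,C,r_0>0$ with the following property. Let $g\in\mathcal F$, $|x_0|\le3/2$, $r\le r_0$ and $0<\delta\le r^\beta$. Then the set*

$$\{f\in\mathcal F:\ |f-g|\le\delta\text{ on }B(x_0,C_0r)\}$$

*splits into at most $\exp(C\delta^{-s/\beta})$ classes, each of diameter at most $\delta/2$ in $L^\infty(B(x_0,r))$.*

*Proof.* Fix $C_0$ large in terms of $p$ and $c$, and put $w=f-g$.

**Step 1: Linearization.** For $0<h\le r$, the interpolation inequality on $B(x_0,C_0r)$ gives

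$$\|Dw\|_\infty\le C\big(h^{-1}\|w\|_\infty+h^{\beta-1}\|w\|_{C^\beta}\big).$$

Taking $h=\delta^{1/\beta}$ and using $\beta\ge2$, we obtain

$$|Dw|\le C\delta^{1-1/\beta},\qquad |Dw|^2\le C\delta. \tag{16}$$

Let $m_k(x)$ and $A_k(x)$ be the frame and blocks of $Dg(x)$. They have uniformly bounded $C^1$ norms by Lemma 1. Put $w_k=wm_k$.

Apply (5) to $T'=Df(x)$. Lemma 1 allows us to take $\gamma,\eta=O(|Dw|)$. Since $Dg(u\otimes m_l)m_k=0$ and $w\,Dm_k=O(\delta)$, we get

$$\partial_{u\otimes m_l}w_k\in\mathbb R\,(A_k-A_l)u+O(\delta)\qquad(k\ne l,\ |u|=1). \tag{17}$$

We next construct a set $\Sigma\subset B(x_0,C_0r)$, independent of $f$, that is a bounded union of uniformly Lipschitz images of $s$-dimensional cubes and has this property:

> (∗) For $x\in B(x_0,r)$, the value $w_k(x)$ equals a linear combination of values of $w_k$ on $\Sigma$, up to $O(r\delta)$. The points and coefficients do not depend on $f$, and the coefficients have bounded absolute sum.

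**Step 2: The case $p=1<q$.** The integrability argument in Section C.2 uses only (7), so it applies to the $C^2$ graph of $g$. Projecting to $\mathbb R^c$, the hyperplane fields $m_k^\perp$ are integrable.

Define $y_k(x)$ by requiring that the leaf of $m_k^\perp$ through $x$ contain $x_0+y_km_k(x_0)$. The leaves are graphs over $m_k(x_0)^\perp$ with slope $O(r)$. By Gronwall's inequality along rays, their heights have derivative $1+O(r)$ with respect to $y_k$. Thus $Dy=M(x_0)+O(r)$.

For small $r_0$, the map $y$ is therefore a uniformly bi-Lipschitz chart on $B(x_0,C_0r)$. Its image contains the cube $[-2r,2r]^c$, which in turn contains $y(B(x_0,r))$. Its $l$-th coordinate lines are tangent to $m_l$.

On functions on this cube, let $Z_l$ be the operator that sets $y_l=0$, and put $\Delta_l=I-Z_l$. Let $P_{kl}(x)$ be the orthogonal projection of $\mathbb R^q$ onto $(A_k(x)-A_l(x))^\perp$. It has bounded derivative, so (17) gives $\partial_{y_l}(P_{kl}w_k)=O(\delta)$. Integrating, and using $|P_{kl}-P_{kl}(x_0)|=O(r)$, we obtain

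$$P_{kl}(x_0)\,\Delta_lw_k=O(r\delta).$$

For distinct $j,k,l$, the vector $\Delta_j\Delta_lw_k$ is thus within $O(r\delta)$ of both lines $\mathbb R(A_k-A_l)(x_0)$ and $\mathbb R(A_k-A_j)(x_0)$. Regularity and compactness of $\mathcal K$ bound the angle between these lines from below. Hence

$$\Delta_j\Delta_lw_k=O(r\delta).$$

Now expand $w_k=\prod_{l\ne k}(Z_l+\Delta_l)\,w_k$. Terms with at least two factors $\Delta$ are $O(r\delta)$. The remaining terms involve only values on coordinate 2-planes. So (∗) holds with $\Sigma$ the preimage of these planes in the cube.

**Step 3: The case $q=1$.** Fix $k$. For each $l\ne k$, choose a $C^1$ orthonormal basis of $\ker(A_k-A_l)$ with bounded derivatives. This gives $(p-1)(c-1)$ orthonormal vector fields $u\otimes m_l$. By (17), $w_k$ has derivative $O(\delta)$ along each of them.

Let $\Sigma_k$ be the affine space through $x_0$ orthogonal to these fields at $x_0$. It has dimension $p+c-1$. Flowing from $\Sigma_k$ along the fields in succession defines a chart whose differential is within $O(r)$ of a fixed isometry. Every point of $B(x_0,r)$ is therefore reached from $\Sigma_k$ by a path of length $O(r)$ along the fields, inside $B(x_0,C_0r)$. This gives (∗) with $\Sigma=\bigcup_k\Sigma_k\cap B(x_0,C_0r)$.

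**Step 4: Counting.** For a small constant $\kappa$, take a $\kappa\delta^{1/\beta}$-net of $\Sigma$ with at most $C_\kappa\delta^{-s/\beta}$ points. Classify $f$ by the values of $w$ on this net, rounded to multiples of $\kappa\delta$. Since $|w|\le\delta$, there are at most $\exp(C'_\kappa\delta^{-s/\beta})$ classes.

By (16), two maps in the same class differ by at most $C\kappa\delta$ on $\Sigma$. By (∗), they differ by at most $C(\kappa+r)\delta$ on $B(x_0,r)$. Choosing $\kappa$ and $r_0$ small finishes the proof. ∎

### D.3 Final Proof of Theorem 4

**Step 1: Entropy for $p,q\ge2$.** By Theorem 1 and convexity of $B_2$, each $f\in\mathcal F$ has the form $\sum_kf_k(xm_k)\otimes m_k$ with a constant frame. The functions $f_k(y)=f(y\otimes m_k)m_k$ are bounded in $C^\beta$ on a $p$-dimensional ball. Covering these functions and $O(c)$ gives

$$\mathcal H(\epsilon)\lesssim\epsilon^{-p/\beta}+\log(1/\epsilon).$$

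**Step 2: Entropy in the other cases.** Let $s$ be as in Lemma 4, and let $J$ be a large integer. For $j<J$ define

$$r_j=\theta(J-j)^{-2},\qquad R_J=1,\qquad R_j=R_{j+1}+C_0r_j.$$

Choose the constant $\theta\le r_0$ so that every $R_j\le3/2$. We construct partitions of $\mathcal F$ whose classes at level $j$ have diameter at most $2^{-j}$ on $B_{R_j}$.

Start at $j_0=\lceil\beta\log_2(J^2/\theta)\rceil$, so that $2^{-j}\le r_j^\beta$ for $j_0\le j<J$. The ordinary entropy bound in dimension $pc$ supplies a partition at this level with logarithmic size $O(J^{2pc})$.

To pass from level $j$ to level $j+1$, cover $B_{R_{j+1}}$ by $O(r_j^{-pc})$ balls of radius $r_j$ centered in it. In each class, pick an element $g$, apply Lemma 4 on every ball with $\delta=2^{-j}$, and take the common refinement. Summing over the levels gives

$$\mathcal H(2^{-J})\lesssim J^{2pc}+\sum_{j=j_0}^{J-1}(J-j)^{2pc}\,2^{js/\beta}\lesssim2^{Js/\beta}.$$

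Steps 1 and 2, together with the risk bound in Section D.1, give all the upper bounds.

**Step 3: Lower bounds.** Rotate so that $T_0$ has frame $e_1,\dots,e_c$ and blocks $A_k$. Each of the following perturbations $f=T_0+w$ has $Df\in\mathcal L$.

- For any $p,q$, take $w=\varphi(xe_1)\otimes e_1$. The frame stays fixed, and there are $p$ active variables.
- For $p=1$, take $w=(A_1-A_2)\otimes\nabla\varphi(x_1,x_2)$, with two active variables. On the first two channels,
$$Df=A_2\otimes I+(A_1-A_2)\otimes(e_1e_1^\top+D^2\varphi).$$
This is t-linear for the eigenframe of the symmetric matrix $e_1e_1^\top+D^2\varphi$.
- For $p=q=1$, take $w=\nabla\varphi$, with $c$ active variables. Here $\mathcal L$ is the space of symmetric matrices.

In each case $f\in\mathcal F$ when $\|w\|_{C^\beta}$ is small enough.

Let $a$ be the number of active variables. Place $\asymp h^{-a}$ disjoint smooth bumps of width $h$ in a small fixed cube of these variables. Scale them so that $w$ has amplitude $\kappa h^\beta$, with $\kappa$ a small constant. In the two gradient families, this means amplitude $\kappa h^{\beta+1}$ for $\varphi$.

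The Varshamov–Gilbert lemma gives $\exp(c_1h^{-a})$ sums of bumps with pairwise $L^2(B_1)$ distances $\asymp h^\beta$. The corresponding sample distributions have Kullback–Leibler divergences $O(nh^{2\beta})$. Take $h$ to be a small multiple of $n^{-1/(2\beta+a)}$. Fano's inequality [17, Ch. 2] then gives $\mathcal R_n\gtrsim\psi_n(a)$. The choices $a=p$, $2$ and $c$ yield the stated lower bounds. ∎
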